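# On duality gaps in continuous linear programs with constant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how regular the right hand side must be for duality to hold in separated continuous linear programming with constant matrices and essentially bounded controls. If the cost has bounded variation and the right hand side of the integral constraints is Lipschitz continuous, then the primal and dual optimal values coincide unless both problems are inconsistent. No Slater, boundedness or analyticity assumption is needed. Lipschitz continuity cannot be replaced by any weaker modulus of continuity: a positive gap occurs already with two controls, an affine cost and a single feasible point. We also show that, even for infinitely differentiable data and box constrained controls, optimal values of relaxed problems can converge arbitrarily slowly and nearly optimal multipliers can grow arbitrarily fast.

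**Key words:** Continuous linear programming, duality gap, optimal value function, Lipschitz selection, error bound.

**AMS subject classification:** 49N15, 90C05, 90C31, 90C46

## 1 Introduction

This paper concerns the separated continuous linear program

$$
\operatorname*{Min}_{x\in L_\infty[0,1]^{n_1}}\int_0^1 c(t)^Tx(t)\,dt\quad\text{s.t.}\quad \int_0^t Mx(s)\,ds\ge a(t),\quad Hx(t)\ge h(t),\quad x(t)\ge 0, \tag{1.1}
$$

denoted by $(P)$. The integral constraints hold for all $t\in[0,1]$ and the others almost everywhere. The function $a$ is continuous, $h$ is essentially bounded, $c$ is integrable, and the matrices $M$ and $H$ are constant unless stated otherwise. The dual problem $(D)$, due to Pullan [7], is

$$
\operatorname*{Max}_{\pi\succeq0,\ \eta\ge0}\int_0^1 a^Td\pi+\int_0^1h^T\eta\,dt\quad\text{s.t.}\quad M^T\pi([t,1])+H^T\eta(t)\le c(t)\ \text{ a.e.}, \tag{1.2}
$$

where $\pi$ is a vector of finite Borel measures and $\eta$ is integrable.

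Shapiro [10, section 5], allowing time dependent matrices, proved that $\mathrm{val}(P)=\mathrm{val}(D)$ under the Slater condition. He proved the same under his condition (C1): the feasible set is nonempty and stays uniformly bounded under small perturbations of $(a,h)$ in the sup-norm. For constant $H$, (C1) follows from his condition (C2): the problem is consistent and the pointwise constraints alone define a bounded set. He describes (C1) as slightly stronger than nonemptiness and boundedness of the feasible set. Pullan [7],[8] had used the latter condition, with constant matrices, to prove strong duality for piecewise analytic data. The paper [7] also gives further sufficient conditions, and an example where strong duality fails without analyticity.

For affine data and measure valued controls, Shindin and Weiss proved strong duality under a Slater condition [11], and later whenever both problems are consistent [12]. Wu [13] treats problems with mixed constraints and piecewise continuous data under sign conditions. In optimal control, gaps between ordinary and impulsive controls are excluded by normality [4], and distance estimates for state constraints are studied under inward pointing conditions [2].

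We ask how far (C1) can be relaxed, and obtain three answers.

1. For constant matrices and costs of bounded variation, (C1) can be dropped altogether if $a$ is Lipschitz continuous. Consistency of either problem suffices (proposition 3.1). We do not claim that optimal solutions exist.
2. Under any weaker modulus of continuity of $a$, (C1) cannot even be replaced by the assumption that the feasible set is a single point (proposition 4.1). The example has two controls, which is the least possible number.
3. Even under (C2) and with infinitely differentiable data, the equality $\mathrm{val}(P)=\mathrm{val}(D)$ comes with no rate of convergence (proposition 5.1).

Section 2 establishes selection and stability results for monotone paths in a moving polyhedron. Section 3 applies them to duality. The examples are constructed in sections 4 and 5.

We write $|\cdot|$ for the max-norm of a vector and for the length of an interval, $\|\cdot\|$ for the sup-norm of a function, $\|\pi\|$ for the total mass of $\pi$, and $\mathbf 1$ for a vector of ones. The primitive of $x$ is $X(t):=\int_0^tx(s)ds$. Suppose that an *integrable* $x$ satisfies the constraints of (1.1) with $a$ replaced by $a-\varepsilon\mathbf 1$, and that $(\pi,\eta)$ is dual feasible. Multiplying the dual constraint by $x(t)$, using $\eta^THx\ge\eta^Th$ and integrating, we obtain

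$$
\int_0^1c^Tx\,dt\ \ge\ \int_0^1a^Td\pi+\int_0^1h^T\eta\,dt-\varepsilon\|\pi\|. \tag{1.3}
$$

## 2 Monotone paths

Let $G$ be an $m\times n$ matrix, $I$ a compact interval and $b:I\to\mathbb R^m$. A *$(G,b)$-path* is a coordinatewise nondecreasing function $Z:I\to\mathbb R^n$ such that $GZ(t)\ge b(t)$ for all $t\in I$. A path need not be continuous.

We use two standard facts. The first is Hoffman's lemma [5]: if the set $\{z':Az'\ge r\}$ is nonempty, then its distance from $z$ is at most $\kappa_A|(r-Az)_+|$, where $\kappa_A$ depends only on $A$.

The second is elimination of variables. For $S\subset\{1,\dots,n\}$ with complement $F$, let $G_S$ and $G_F$ be the corresponding blocks of columns. Let the rows of a matrix $\Lambda_S$ generate the cone $\{\lambda\ge0:\lambda^TG_F=0\}$, with $\Lambda_S$ the identity if $F=\emptyset$, and put $G^S:=\Lambda_SG_S$. By the Farkas lemma, $G_Su+G_Fz\ge r$ is solvable in $z$ iff $G^Su\ge\Lambda_Sr$. In particular, the part $Z_S$ of a $(G,b)$-path is a $(G^S,\Lambda_Sb)$-path. For $S=\emptyset$ this just means that $\Lambda_Sb\le0$.

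Our first lemma says that monotonicity is no restriction on coordinates with large increments.

**Lemma 2.1** *There is $\kappa=\kappa(G)\ge1$ with the following property. Let $I=[t_0,t_1]$, $Gp\ge b(t_0)$ and $Gq\ge b(t_1)$, and let $U$ be a $(G^S,\Lambda_Sb)$-path from $p_S$ to $q_S$. Suppose that $b$ and $U$ are $\lambda$-Lipschitz and that $q_j-p_j\ge\kappa\lambda|I|$ for all $j\notin S$. Then there is a $(G,b)$-path from $p$ to $q$ with Lipschitz constant at most $\kappa\lambda+|q-p|/|I|$.*

**Proof.** We may assume that $I=[0,1]$ and $F\neq\emptyset$. The polyhedra $P(t):=\{z:G_Fz\ge b(t)-G_SU(t)\}$ are nonempty. By Hoffman's lemma, each point of $P(t)$ is within $\kappa_0\lambda|t-t'|$ of $P(t')$, where $\kappa_0=\kappa_0(G)$.

As in Moreau's catching-up scheme [6], start at $p_F$, pass to a nearest point of $P(t)$ at successive grid points, and interpolate linearly. Refining the grid and applying the Arzelà-Ascoli theorem, we get a $\kappa_0\lambda$-Lipschitz selection $f(t)\in P(t)$ with $f(0)=p_F$. Working backwards gives such a selection $g$ with $g(1)=q_F$. Then $V:=(1-t)f+tg$ is a selection joining $p_F$ to $q_F$, and

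$$
|V'-(q_F-p_F)|=|(g-q_F)-(f-p_F)+(1-t)f'+tg'|\le2\kappa_0\lambda\quad\text{a.e.}
$$

With $\kappa:=\max\{1,2\kappa_0\}$ the function $V$ is nondecreasing, and $(U,V)$ is the required path. ∎

We combine this with the stopping time argument of Calderón and Zygmund [3].

**Proposition 2.1** *There is $K=K(G)$ such that, if $b$ is $L$-Lipschitz on $I$ and some $(G,b)$-path joins $p$ to $q$, then so does a $(G,b)$-path with Lipschitz constant at most $K(L+|q-p|/|I|)$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $Z$ be the given path. If $p=q$, then $Z$ is constant. Otherwise rescale so that $I=[0,1]$ and $L+|q-p|=1$. Write $\Delta_J$ for the increment over an interval $J$.

By the induction hypothesis there is $K_0=K_0(G)\ge1$ with the following property. If $S$ is a proper subset, $T\ge1$ and $|\Delta_JZ_S|\le T|J|$, then a $K_0T$-Lipschitz $(G^S,\Lambda_Sb)$-path on $J$ has the same endpoints as $Z_S$.

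Put $R:=2\kappa K_0$, and call a closed dyadic interval $J$ *steep* if $|\Delta_JZ|>R^n|J|$. The interval $[0,1]$ is not steep. Hence the maximal steep intervals, which have disjoint interiors, satisfy $|\Delta_JZ|\le2R^n|J|$.

Fix such an interval $J$. One of the $n$ numbers $\Delta_JZ_j/|J|$ exceeds $R^n$, so for some $i\in\{0,\dots,n-1\}$ none of them lies in $(R^i,R^{i+1}]$. The set $S:=\{j:\Delta_JZ_j\le R^i|J|\}$ is proper. By the induction hypothesis and lemma 2.1 with $\lambda=K_0R^i$, we can replace $Z$ on $J$ by a $3R^n$-Lipschitz $(G,b)$-path with the same endpoints.

Making all these replacements gives a $(G,b)$-path $Y$ from $p$ to $q$. Let $J'$ be a dyadic interval not contained in a maximal steep interval. Then $J'$ is not steep, and its endpoints are not interior to any maximal steep interval, so $\Delta_{J'}Y=\Delta_{J'}Z$. Thus $|\Delta_{J'}Y|\le3R^n|J'|$ for every dyadic interval $J'$. Since $Y$ is monotone, it is $3R^n$-Lipschitz. ∎

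To handle unbounded families of paths, we split off recession directions.

**Lemma 2.2** *Let $0=t_0<\dots<t_N=1$. Let $b^\nu$, $\nu\in\mathbb N$, be uniformly bounded and uniformly Lipschitz on $[0,1]$, and let $Z^\nu$ be $(G,b^\nu)$-paths. Then, along a subsequence, there are uniformly bounded and uniformly Lipschitz $(G,b^\nu)$-paths $U^\nu$, and $(G,0)$-paths $W^\nu$, such that*

$$Z^\nu(t_k)=U^\nu(t_k)+W^\nu(t_k),\qquad k=0,\dots,N.$$

*If $Z^\nu(0)=0$ for all $\nu$, then we can take $W^\nu(0)=0$.*

**Proof.** Put $\zeta^\nu:=(Z^\nu(t_0),\dots,Z^\nu(t_N))$. By *test forms* we mean the following linear forms in $(z_0,\dots,z_N)$: the components of $z_k-z_{k-1}$ and of $G^S(z_k)_S$, for all $k$ and $S$. They include the components of $Gz_k$, and each is bounded below along $\zeta^\nu$. Pass to a subsequence along which each test form is bounded or tends to $+\infty$.

Let $E$ be the subspace of vectors $e$ for which $e^T\zeta^\nu$ is bounded, and write $\zeta^\nu=e^\nu+w^\nu$ with $e^\nu\in E$ and $w^\nu\in E^\perp$. The sequence $e^\nu$ is bounded. The bounded test forms vanish on $E^\perp$, and the others tend to $+\infty$ along $w^\nu$. Hence, given $R$, we can fix $\nu_0$ so that the bounded sequence $u^\nu:=e^\nu+w^{\nu_0}$ has two properties for all $\nu$:

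(a) each bounded test form takes the same value at $u^\nu$ and at $\zeta^\nu$;

(b) each unbounded test form is at least $R$ at $u^\nu$.

For large $\nu$, all test forms are nonnegative at $w^\nu-w^{\nu_0}$. Its piecewise linear interpolant $W^\nu$ is therefore a $(G,0)$-path. If all $Z^\nu(0)$ vanish, then $z_0=0$ on $E^\perp$, so $W^\nu(0)=0$.

It remains to join $u^\nu_{k-1}$ to $u^\nu_k$ on $[t_{k-1},t_k]$. For large $R$, (a) and (b) give $Gu_k^\nu\ge b^\nu(t_k)$ for all $k$. Fix $k$, and let $S$ consist of those $j$ for which the form $(z_k-z_{k-1})_j$ is bounded. By (a), the function

$$V(t):=Z_S^\nu(t)-Z_S^\nu(t_{k-1})+(u^\nu_{k-1})_S$$

joins $(u^\nu_{k-1})_S$ to $(u^\nu_k)_S$. Its increment is bounded independently of $\nu$ and $R$.

Consider a row $g$ of $G^S$. If the form $g(z_{k-1})_S$ is bounded, then $gV=gZ^\nu_S$ by (a). Otherwise $gV\ge R-O(1)$ by (b). So for large $R$ the function $V$ is a $(G^S,\Lambda_Sb^\nu)$-path. Proposition 2.1 replaces it by a $\lambda$-Lipschitz one, where $\lambda$ is independent of $\nu$ and $R$ and may be taken to exceed the Lipschitz constants of the $b^\nu$. If also $R\ge\kappa\lambda$, then (b) and lemma 2.1 provide $U^\nu$ on $[t_{k-1},t_k]$, with Lipschitz constants bounded in $\nu$. ∎

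In the following discrete consequence the constant does not depend on $N$.

**Lemma 2.3** *There is $K_1=K_1(G)$ with the following property. Let $\delta>0$, $\beta_0=0$ and $\sum_{k=1}^N|\beta_k-\beta_{k-1}|\le\delta$. If $(s,z)$ solves*

$$
0=z_0\le z_1\le\dots\le z_N,\qquad s+Gz_k\ge\beta_k,\quad k=0,\dots,N, \tag{2.1}
$$

*then (2.1) has a solution $(s',z')$ with $s'\le s$, $z'_N\le z_N$ and $|s'|,|z_N'|\le K_1\delta$.*

**Proof.** By homogeneity take $\delta=1$. Suppose that for each $\nu$ there is a counterexample to the assertion with $K_1=\nu$. In each of them choose times $0=\tau_0<\dots<\tau_N=1$ with $\tau_k-\tau_{k-1}\ge|\beta_k-\beta_{k-1}|/2$, and interpolate linearly. Then $\beta$ is $2$-Lipschitz, $\|\beta\|\le1$, and $(Z,s)$ is a $([G\ \ \mathrm{Id}],\beta)$-path.

Apply lemma 2.2 with the two nodes $0$ and $1$. Along a subsequence, $(Z,s)=(U,\sigma)+(W,\omega)$ at these nodes, with $(U,\sigma)$ uniformly bounded. The functions $\sigma$ and $\omega$ are nondecreasing and their increments add up to zero, so they are constant. Put $z_k':=U(\tau_k)-U(0)$ and $s':=\sigma+GU(0)$. These solve (2.1), are uniformly bounded, and satisfy

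$$s-s'=\omega+GW(0)\ge0,\qquad z_N-z_N'=W(1)-W(0)\ge0.$$

This is a contradiction for large $\nu$. ∎

Applying this lemma both to a linear program and to its dual gives an error bound which is independent of the size of the path.

**Proposition 2.2** *There is $K_2=K_2(G)$ with the following property. Let $\delta>0$, and let $b$ be $L$-Lipschitz on $I$ with $L|I|\le\delta$. Let $Z$ be a continuous $(G,b-\delta\mathbf1)$-path, and let $Y$ be a $(G,b)$-path whose endpoints are within $\delta$ of those of $Z$. Then some Lipschitz $(G,b)$-path $Y^*$ has the same endpoints as $Y$ and satisfies $\|Y^*-Z\|\le K_2\delta$.*

**Proof.** All implied constants depend only on $G$. After a translation, $Y$ runs from $0$ to a point $d$. Take a uniform grid $t_0<\dots<t_N$ of $I$ with $N\ge2$, and put

$$b_k:=b(t_k),\qquad z_k:=Z(t_k),\qquad s:=-b_0\ge0,\qquad \beta_k:=b_k-b_0.$$

Let $\mathcal Y$ be the polytope of sequences $0=y_0\le\dots\le y_N=d$ with $Gy_k\ge b_k$ for $0<k<N$. It contains $(Y(t_k))$. We claim that it has a point within $O(\delta)$ of $(z_k)$ in the max-norm. By the separation theorem, it suffices to prove that

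$$
\min_{\mathcal Y}\varphi\le\varphi(z)+O(\delta) \tag{2.2}
$$

for every linear function $\varphi(y)=\sum_{0<k<N}\gamma_k^Ty_k$ whose coefficients have total absolute value at most one.

Call nonnegative vectors $\pi_1,\dots,\pi_{N-1},\mu_1,\dots,\mu_N$ *admissible* if $\gamma_k=G^T\pi_k+\mu_k-\mu_{k+1}$ for $0<k<N$, and put $\Pi:=\sum_k\pi_k$. For admissible vectors and any nondecreasing sequence $(\xi_k)$, summation by parts gives

$$
\varphi(\xi)\ge\sum_k\pi_k^TG\xi_k+\mu_1^T\xi_0-\mu_N^T\xi_N. \tag{2.3}
$$

By linear programming duality there is an admissible $(\pi,\mu)$ with

$$\min_{\mathcal Y}\varphi=\sum_k\pi_k^T\beta_k-\Pi^Ts-\mu_N^Td.$$

Lemma 2.3, applied to $s$ and $(Y(t_k))$, gives a solution $(s',y')$ of (2.1) of size $O(\delta)$ with $s'\le s$ and $d':=y_N'\le d$. By (2.3) we have $\varphi(y')\ge\sum_k\pi_k^T\beta_k-\Pi^Ts'-\mu_N^Td'$. Since $\varphi(y')=O(\delta)$, it follows that

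$$
\min_{\mathcal Y}\varphi\le-\Pi^T(s-s')-\mu_N^T(d-d')+O(\delta). \tag{2.4}
$$

Next, admissibility amounts to $\pi_k\ge0$ and

$$\mu_k=\mu_N-G^T\sum_{k\le i<N}\pi_i+\sum_{k\le i<N}\gamma_i\ge0,\qquad k=N,\dots,1.$$

This is a system of the form (2.1) in reversed time, with matrix $-G^T$, with $\mu_N$ in the role of $s$, and with data of variation at most one. Lemma 2.3 gives an admissible $(\pi',\mu')$ such that $\Pi'\le\Pi$, $\mu'_N\le\mu_N$, and $\Pi',\mu'_N$ are $O(1)$. Then $\mu_1'=O(1)$ as well. Using (2.3) for $(\pi',\mu')$ and $z$, we get

$$
\begin{aligned}
\varphi(z)&\ge-\Pi'^Ts-\mu_N'^Td-O(\delta)\\
&\ge-\Pi'^T(s-s')-\mu_N'^T(d-d')-O(\delta)\\
&\ge-\Pi^T(s-s')-\mu_N^T(d-d')-O(\delta).
\end{aligned}
$$

Together with (2.4), this proves (2.2) and the claim.

Interpolate the resulting sequences linearly and let $N\to\infty$. By Helly's selection theorem a subsequence converges pointwise. Since $b$ and $Z$ are continuous, the limit $\tilde Y$ is a $(G,b)$-path from $0$ to $d$ with $\|\tilde Y-Z\|=O(\delta)$. Finally, partition $I$ into finitely many intervals on which the increments of $Z$ are at most $\delta$, and apply proposition 2.1 to $\tilde Y$ on each of them. By monotonicity, this increases the distance to $Z$ by at most $\delta$. ∎

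We arrive at the stability result. It assumes neither boundedness nor the existence of an exact path.

**Proposition 2.3** *Let $b$ be Lipschitz on $[0,1]$. For every $\delta>0$ there is $\varepsilon>0$ such that each continuous $(G,b-\varepsilon\mathbf1)$-path starting at $0$ is within $\delta$, in the sup-norm, of a Lipschitz $(G,b)$-path starting at $0$.*

**Proof.** Suppose that paths $Z^\nu$, with $\varepsilon_\nu\to0$, violate the assertion. Put $\delta':=\delta/K_2$, and fix a partition whose mesh times the Lipschitz constant of $b$ is at most $\delta'$. Take $U^\nu$ and $W^\nu$ from lemma 2.2. Along a further subsequence, $U^\nu$ converges uniformly to a $(G,b)$-path $U$ with $U(0)=0$.

Then $Y^\nu:=U+W^\nu$ is a $(G,b)$-path starting at $0$, and $Y^\nu-Z^\nu\to0$ at the nodes. For large $\nu$, proposition 2.2 applies with $\delta'$ on every interval of the partition. The resulting paths agree at the nodes and together stay within $\delta$ of $Z^\nu$, a contradiction. ∎

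## 3 Lipschitz continuous right hand sides

We return to problem (1.1) and consider the following assumptions.

**(A1)** The function $a$ is Lipschitz continuous.

**(A2)** The function $c$ has bounded variation.

Introduce the slack $Hx-h$ as an additional nonnegative control with zero cost, and put

$$
G:=\begin{bmatrix}M&0\\H&-\mathrm{Id}\\-H&\mathrm{Id}\end{bmatrix},\qquad b(t):=\Big(a(t),\ \int_0^th,\ -\int_0^th\Big). \tag{3.1}
$$

Taking primitives identifies the feasible points of $(P)$ with the Lipschitz $(G,b)$-paths starting at $0$. Under (A1) the function $b$ is Lipschitz. Under (A2), integration by parts gives a constant $C(c)$ such that

$$
\Big|\int_0^1c^T(x-\tilde x)\,dt\Big|\le C(c)\,\|X-\tilde X\|. \tag{3.2}
$$

This leads to the same relation between optimal values as in finite dimensional linear programming.

**Proposition 3.1** *Suppose that* (A1) *holds.*

(i) *If* (A2) *holds, then* $\mathrm{val}(P)=\mathrm{val}(D)$ *unless both problems are inconsistent.*

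(ii) *If $c$ is continuous and the feasible set of $(P)$ is nonempty and bounded, then* $\mathrm{val}(P)=\mathrm{val}(D)$.

**Proof.** For $y\in C[0,1]^m$, let $w(y)$ be the infimum of the cost over Lipschitz $(G,y)$-paths starting at $0$. Thus $w(b)=\mathrm{val}(P)$.

Given $\delta$, take $\varepsilon$ from proposition 2.3 and let $\|y-b\|\le\varepsilon$. If $(P)$ is inconsistent, that proposition gives $w(y)=+\infty$. Otherwise, in case (i), it gives $w(y)\ge w(b)-C(c)\delta$ by (3.2). In case (ii), it shows that the controls feasible for $y$ are uniformly bounded in $L_1$ when $\delta\le1$. We can then approximate $c$ uniformly by a smooth function and apply (3.2) to that function. In all cases $w$ is lower semicontinuous at $b$.

The value of the Lagrangian dual of a conic linear problem equals the closure of its optimal value function at the given right hand side ([9], [10, Proposition 2.3]). In particular, it equals $w(b)$ if $w$ is lower semicontinuous at $b$ and the problem or its dual is consistent.

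For the formulation (3.1), the dual variables are nonnegative measures $(\pi,\rho^+,\rho^-)$. Put $\eta(t):=(\rho^+-\rho^-)([t,1])$. The dual constraints say exactly that $(\pi,\eta)$ is feasible for $(D)$, and the two objectives agree by Fubini's theorem. Hence, if $(P)$ is consistent, then $\mathrm{val}(D)\ge w(b)$, and equality follows from (1.3). Note that only bounded multipliers $\eta$ were used.

Finally, suppose that $(P)$ is inconsistent and $(D)$ is consistent. Apply the above argument with zero cost, for which the dual is consistent. It yields nonnegative $(\pi,\eta)$ with $M^T\pi([t,1])+H^T\eta(t)\le0$ a.e. and positive objective value. Adding large multiples of this pair to a feasible point of $(D)$ shows that $\mathrm{val}(D)=+\infty$. ∎

A change of time extends the result to other classes of controls. Let $(P_p)$ be problem (1.1) with $x\in L_p[0,1]^{n_1}$.

**Corollary 3.1** *Let $1\le p\le\infty$. Suppose that* (A2) *holds, $a$ is absolutely continuous with $a'\in L_p$, and $(P_p)$ is consistent. Then* $\mathrm{val}(P_p)=\mathrm{val}(D)$.

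**Proof.** Let $\psi$ be the multiple of $1+|a'|$ with integral one, and put $\tau(t):=\int_0^t\psi$. Both $\tau$ and $\tau^{-1}$ are absolutely continuous. The substitution $x(t)=\psi(t)\tilde x(\tau(t))$ gives a problem with data $a\circ\tau^{-1}$, $(h/\psi)\circ\tau^{-1}$ and $c\circ\tau^{-1}$, which satisfies (A1) and (A2). It has an integrable feasible point, and hence a bounded one by proposition 2.1. By proposition 3.1 it has no duality gap, and bounded multipliers $\tilde\eta$ suffice.

Bounded feasible $\tilde x$ give feasible $x\in L_p$ with the same cost. Dual feasible pairs with bounded $\tilde\eta$ pull back under $\tau$ to feasible pairs of $(D)$ with the same objective value. Thus $\mathrm{val}(P_p)\le\mathrm{val}(D)$, and (1.3) gives the reverse inequality. ∎

## 4 Duality gaps

We now show that (A1) is sharp. Consider the matrix and the wedge

$$
B:=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad Q:=\{y:By\ge0\}=\{y\in\mathbb R^2_+:y_1/2\le y_2\le2y_1\}.
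$$

Given a bounded $x^\circ\ge0$ and a continuous $\bar y:[0,1]\to Q$, we study the problem

$$
\operatorname*{Min}_{x\ge0}\ -\int_0^1(1-t)(x_1+x_2)\,dt\quad\text{s.t.}\quad0\le B\big(X(t)-X^\circ(t)\big)\le B\bar y(t). \tag{4.1}
$$

It has the form (1.1), where $M$ consists of the blocks $B$ and $-B$, and $a=(BX^\circ,-BX^\circ-B\bar y)$. The point $x^\circ$ is feasible. With $y:=X-X^\circ$, the cost of $x$ equals that of $x^\circ$ minus $\int_0^1(y_1+y_2)dt$.

If $x_i^\circ$ vanishes on an interval, then $y_i$ is nondecreasing there. Nonzero points of $Q$ have both coordinates positive, so every feasible $x$ has the following property.

($*$) On an interval where one component of $x^\circ$ vanishes, $y$ cannot return to zero once it is nonzero.

Fix a nondecreasing $C^\infty$ function $\theta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. The *move* from $p$ to $q$ on $[t_0,t_0+\ell]$ is the function $p+(q-p)\theta((t-t_0)/\ell)$. Our functions $\bar y$ will zigzag between the faces of $Q$ at geometric scales. Zigzags of this kind were used by Bettiol, Bressan and Vinter [2] to disprove linear $W^{1,1}$ estimates for state constrained trajectories.

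**Proposition 4.1** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(r)/r\to\infty$ as $r\downarrow0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. There is a problem of the form* (4.1) *with the following properties.*

(i) *The function $a$ is absolutely continuous, $C^\infty$ on $[0,1)$ and differentiable at $1$. Moreover, $\int_0^1\Phi(|a'|)dt<\infty$ and $|a(t)-a(s)|\le C\omega(|t-s|)$ for some $C$ and all $s\ne t$.*

(ii) *Problem $(P)$ has exactly one feasible point.*

(iii) *Problem $(D)$ has an optimal solution, and* $\mathrm{val}(D)<\mathrm{val}(P)$.

**Proof.** Put $t_k:=1-2^{-k}$ and $m_k:=4^{-k}$. Let $\ell_k:=m_k/\lambda_k$, where the numbers $\lambda_k\ge8$ tend to infinity and will be specified below. On $[0,t_1]$ let $\bar y$ move from $0$ to $m_1(2,1)$. On $[t_k,t_{k+1}]$, $k\ge1$, let it make the four moves

$$
m_k(2,1)\to m_k(2,4)\to m_k(2,1)\to m_k(\tfrac12,1)\to m_k(\tfrac12,\tfrac14)=m_{k+1}(2,1).
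$$

The first move takes place on $J_k:=[t_k,t_k+\ell_k]$. The other three share the remaining time equally, so each lasts at least $2^{-k-3}$. Put $\bar y(1):=0$.

Let $\bar x$ and $x^\circ$ be the componentwise positive and negative parts of $\bar y'$, so that $\bar y=\bar X-X^\circ$. Then $\bar x$ is integrable. The function $x^\circ$ vanishes on every $J_k$ and is bounded.

We first prove (ii). Let $x\ne x^\circ$ be integrable and satisfy the constraints. Then $y(t^*)\ne0$ for some $t^*<1$. During each move one component of $x^\circ$ vanishes, so $y\neq0$ on $[t^*,1)$ by ($*$).

The coordinate $y_1$ does not decrease during the first, second and fourth moves. During the third move $y_2$ does not decrease, so, since $y\in Q$, the coordinate $y_1$ loses at most a factor $4$. Hence $y_1(t_{k+1})\ge y_1(t_k)/4$, and there is $\gamma>0$ with $y_1(t_k)\ge\gamma m_k$ for all large $k$.

We have $B\bar y(t_k)=m_k(3,0)$ and $B\bar y(t_k+\ell_k)=m_k(0,6)$. The constraints therefore force $y_2=y_1/2$ at the left end of $J_k$ and $y_2=2y_1$ at its right end. Consequently,

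$$
\int_{J_k}x_2\,dt=y_2(t_k+\ell_k)-y_2(t_k)\ge\tfrac32y_1(t_k)\ge\gamma m_k \tag{4.2}
$$

for all large $k$. The average of $x_2$ over $J_k$ is thus at least $\gamma\lambda_k$, so $x\notin L_\infty$. This proves (ii).

For (iii), let $\pi$ be Lebesgue measure on each of the two upper constraints and zero on the lower ones. Then $M^T\pi([t,1])=-(1-t)\mathbf1=c(t)$, so $\pi$ is dual feasible. Its objective value is $-\int_0^1(\bar X_1+\bar X_2)dt$, which is the cost of $\bar x$. Since $\bar x$ is integrable and satisfies the constraints, (1.3) shows that $\pi$ is optimal. Therefore

$$\mathrm{val}(P)-\mathrm{val}(D)=\int_0^1(\bar y_1+\bar y_2)\,dt>0.$$

It remains to arrange (i). By construction $a$ is absolutely continuous, smooth on $[0,1)$, and satisfies $|a(t)-a(1)|=O((1-t)^2)$. For a constant $C_0$ depending only on $\theta$, we have $|a'|\le C_0\lambda_k$ on $J_k$ and $|a'|\le C_0$ elsewhere. Let $\lambda_k$ tend to infinity so slowly that, for all large $k$,

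$$\Phi(C_0\lambda_k)\le2^k\qquad\text{and}\qquad\lambda_k\le\inf_{0<r\le m_k}\omega(r)/r.$$

Since $\ell_k\le4^{-k}$, the first condition makes $\Phi(|a'|)$ integrable. On an interval of length $r$, the sets $J_k$ with $m_k\le r$ contribute at most $\frac43C_0r$ to $\int|a'|$. The rest of the interval contributes at most $C_0r\max(\{1\}\cup\{\lambda_k:m_k>r\})$. Both terms are $O(\omega(r))$, by the second condition and because $\omega(r)/r$ is bounded away from zero. ∎

We can now state the thresholds exactly.

**Corollary 4.1** *Consider consistent problems with constant matrices which satisfy* (A2).

(i) *Let $\omega\not\equiv0$ be a concave modulus of continuity. All such problems with $|a(t)-a(s)|=O(\omega(|t-s|))$ satisfy* $\mathrm{val}(P)=\mathrm{val}(D)$ *iff $\omega(r)=O(r)$.*

(ii) *Let $1\le p,q\le\infty$. All such problems $(P_p)$ with $a$ absolutely continuous and $a'\in L_q$ satisfy* $\mathrm{val}(P_p)=\mathrm{val}(D)$ *iff $q\ge p$.*

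**Proof.** For concave $\omega$, the ratio $\omega(r)/r$ is either bounded or tends to infinity as $r\downarrow0$. So (i) follows from propositions 3.1 and 4.1.

In (ii), sufficiency is corollary 3.1, and necessity for $p=\infty$ is proposition 4.1 with $\Phi(r)=e^r$. For $q<p<\infty$, use the same construction with $\lambda_k:=8\cdot4^{k/(p-1)}$. Then $\sum_k\ell_k\lambda_k^q<\infty$, so $a'\in L_q$. If a feasible $x$ differs from $x^\circ$, then (4.2) and Hölder's inequality give $\int_{J_k}x_2^p\ge\gamma^p\ell_k\lambda_k^p=8^{p-1}\gamma^p$ for all large $k$. Hence $x^\circ$ is the only feasible point in $L_p$, and the gap persists. ∎

The number of controls in (4.1) cannot be reduced.

**Proposition 4.2** *Suppose that $n_1=1$,* (A2) *holds and $(P)$ is consistent. Then* $\mathrm{val}(P)=\mathrm{val}(D)$ *for every continuous $a$.*

**Proof.** If $H$ has a negative entry, then (C2) holds and [10, Propositions 5.3 and 5.4] apply. Otherwise the pointwise constraints reduce to $x\ge h_0$ with $h_0\in L_\infty$. By [10, Propositions 2.3 and 5.1], it suffices to show that the optimal value is lower semicontinuous in $(a,h)$ for the sup-norm.

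Let $x^\circ$ be feasible, and let $x$ be feasible for an $\varepsilon$-perturbation of $(a,h)$. After adding a constant $O(\varepsilon)$ to $x$, we have $x\ge h_0$, and $X(t)$ is within $r=O(\varepsilon)$ of the interval $\{\xi:M\xi\ge a(t)\}$. This interval contains $X^\circ(t)$. It therefore contains the median $\tilde X(t)$ of $X(t)-r$, $X^\circ(t)$ and $X(t)+r$. The function $\tilde X$ is Lipschitz, with $\tilde X(0)=0$, $\tilde X'\ge h_0$ a.e. and $\|\tilde X-X\|\le r$. The conclusion follows from (3.2). ∎

The other hypotheses of proposition 3.1(i) are needed for simpler reasons. Suppose that $\gamma\in L_1$ is not a.e. equal to a function of bounded variation. Minimizing $\int_0^1\gamma(x_1-x_2)dt$ subject to $X_1=X_2$ gives the value $0$. The dual is inconsistent, since its constraints express $\gamma$ as a difference of bounded monotone functions.

For time dependent matrices there are variants of Gale's classical example (see [1],[14]). Minimize $-\int_0^1x\,dt$ subject to $x\ge0$, $X\le1$, and either $\int_0^tsx(s)ds\le0$ or $tx(t)\le0$. The only feasible point is $0$. The controls $\varepsilon^{-1}\mathbb 1_{[0,\varepsilon]}$ and $(\varepsilon/t)\mathbb 1_{[e^{-1/\varepsilon},1]}$, respectively, have cost $-1$ and violate the constraints by at most $\varepsilon$. By the argument for (1.3), the value of the Lagrangian dual is at most $-1$.

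## 5 Rates of convergence

Let $v(\varepsilon)$ be the optimal value of (1.1) with $a$ replaced by $a-\varepsilon\mathbf1$. Under (C2) we have $v(\varepsilon)\to\mathrm{val}(P)=\mathrm{val}(D)$ as $\varepsilon\downarrow0$, by [10, Propositions 5.3 and 5.4]. If $(D)$ also has an optimal solution, as in the piecewise analytic case [7], then (1.3) gives $\mathrm{val}(P)-v(\varepsilon)=O(\varepsilon)$. For smooth data no rate at all is valid, even when the matrices, the cost and $h$ are fixed.

**Proposition 5.1** *Let $\rho,R:(0,\infty)\to(0,\infty)$, where $\rho(\varepsilon)\to0$ as $\varepsilon\downarrow0$ and $R$ is nonincreasing. There is a problem of the form* (4.1), *with the additional constraint $x\le\mathbf1$, which has $a\in C^\infty[0,1]^4$, has exactly one feasible point, and satisfies the following.*

(i) $\mathrm{val}(P)-v(\varepsilon)\ge\rho(\varepsilon)$ *for all sufficiently small $\varepsilon>0$.*

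(ii) *For all sufficiently small $\delta>0$, every dual feasible $(\pi,\eta)$ with objective value at least* $\mathrm{val}(D)-\delta$ *satisfies $\|\pi\|\ge R(\delta)$.*

**Proof.** Put $\sigma_i:=i/(i+1)$ and $p_0:=0$. For $i\ge1$ let $p_i:=2^{-i}(2,1)$ if $i$ is odd and $p_i:=2^{-i}(1,2)$ if $i$ is even. For $i\ge1$, the points $p_i$ and $p_{i+1}$ differ in one coordinate only.

For $N\ge1$ define $\bar y_N:[0,1]\to Q$ as follows. It moves from $p_{i-1}$ to $p_i$ on $[\sigma_{i-1},\sigma_i]$ for $i=1,\dots,N$, moves from $p_N$ to $0$ on $[\sigma_N,\sigma_{N+1}]$, and then stays at $0$. The $i$-th move has size $O(2^{-i})$ and duration $1/(i(i+1))$. Hence each derivative of $\bar y_N$ is bounded independently of $N$.

Let $N_j$, $j\ge0$, be positive integers to be chosen. With $t_j=1-2^{-j}$, put $\bar y(1):=0$ and

$$\bar y(t):=\alpha\,2^{-j^2}\,\bar y_{N_j}\big(2^{j+1}(t-t_j)\big),\qquad t\in[t_j,t_{j+1}].$$

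Here $\alpha\in(0,1]$ is fixed, independently of the $N_j$, so that $|\bar y'|\le1$. Let $x^\circ$ be the negative part of $\bar y'$ during the first $N_j$ moves of each block $[t_j,t_{j+1}]$, and zero elsewhere. In particular, $x^\circ=0$ during the final move to the origin. All derivatives of $\bar y$ and $x^\circ$ tend to zero as $t\to1$, so $a$ is $C^\infty$ on $[0,1]$. The point $x^\circ$ is feasible and (C2) holds.

For any feasible $x$ we have $y(t_{j+1})=0$, since $\bar y(t_{j+1})=0$. Each block consists of finitely many intervals to which ($*$) applies. Hence $y=0$ on every block, and $x=x^\circ$.

Now fix $j$. Let $x:=x^\circ+\bar y'$ during the first $N_j$ moves of block $j$, and $x:=x^\circ$ elsewhere. Then $0\le x\le\mathbf1$. The corresponding $y$ is zero before these moves, equals $\bar y$ during them, and equals $\alpha2^{-j^2}p_{N_j}$ afterwards. So $x$ violates the integral constraints by at most $\varepsilon_j:=3\cdot2^{-N_j}$.

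Let $g_j$ be the integral of $\bar y_1+\bar y_2$ over the first move of block $j$. The numbers $g_j$ are positive, decrease to zero, and do not depend on the choice of the $N_j$. The control just constructed shows that

$$
v(\varepsilon_j)\le\mathrm{val}(P)-g_j. \tag{5.1}
$$

Choose the $N_j$ strictly increasing and so large that $\rho\le g_{j+1}$ on $(0,\varepsilon_j]$ and $g_j/(2\varepsilon_j)\ge R(g_{j+1}/2)$.

For $\varepsilon\in[\varepsilon_{j+1},\varepsilon_j]$, (5.1) and monotonicity of $v$ give $\mathrm{val}(P)-v(\varepsilon)\ge g_{j+1}\ge\rho(\varepsilon)$. This proves (i).

For $\delta\in[g_{j+1}/2,g_j/2]$ and $(\pi,\eta)$ as in (ii), inequalities (1.3) and (5.1) give

$$\mathrm{val}(D)-\delta\le\mathrm{val}(P)-g_j+\varepsilon_j\|\pi\|.$$

Since $\mathrm{val}(D)=\mathrm{val}(P)$, it follows that $\|\pi\|\ge g_j/(2\varepsilon_j)\ge R(\delta)$. ∎
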